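# Causal Discovery from Short Regimes with Unknown Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions help to identify a causal directed acyclic graph even when their targets are unknown, provided that the data come sorted into large samples, one per intervention. Non-stationary data offer many interventions, but neither the sorting nor the large samples. We study a single sequence of independent observations of finite-valued, causally sufficient variables, in which at most $m$ mechanisms are replaced at each of many unknown times. Under a time-averaged form of interventional faithfulness, $2m+2$ observations between changes suffice to recover the inclusion-maximal targets and the interventional equivalence class that they define. The changes may be arbitrarily weak, and no distribution needs to recur. This is sharp in the worst case: $2m+1$ observations do not suffice, and no fixed number identifies a finer class. For regimes of length about $L$ and changes of size $\delta\le L^{-1/2}$, with the dimension and a normalized faithfulness margin fixed, the worst-case number of changes needed has order $(L\delta^2)^{-(2m+2)}$, whether or not the change points are revealed.

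## 1 Introduction

Much of our knowledge of cause and effect comes from watching systems change. When one mechanism is disturbed and the others stay as they were, the causal factorization of the distribution changes in one factor, while other factorizations typically change in several. This asymmetry can orient edges that observational data leave undecided [18].

Brouillard et al. [3] turned this principle into a likelihood score. They proved that the score identifies the interventional Markov equivalence class of the true directed acyclic graph (DAG), even for imperfect interventions with unknown targets. Their theorem takes each interventional distribution as given, so it requires labelled environments with unlimited data in each. They proposed, as future work, to treat the non-stationarities of a time series as unknown interventions.

In this work, we ask how far that proposal can go. The obvious route is to locate the change points and treat the segments as environments. It is open only when segments are long: a change of size $\delta$ typically takes about $1/\delta^2$ observations to notice. If the system changes more often than that, a longer record supplies more segments, but none of them can be delimited or estimated.

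We show that the graph can be learned nonetheless. The regime length needed is a small constant, which depends on the number of mechanisms that change together and not on the size of the changes. Our method measures how often mechanisms change *simultaneously*, without determining when any of them changes.

### 1.1 Contributions

Unless stated otherwise, observations are independent, variables are finite-valued and causally sufficient, and time-averaged faithfulness (Assumption 1) holds.

- We give a sliding-window score. If targets have at most $m$ nodes and regimes have at least $2m+2$ observations, it recovers the maximal targets and their equivalence class. If no target contains adjacent nodes, four observations suffice for targets of any size. The guarantee is finite-sample, and the class is computable in polynomial time for fixed in-degree and window length (Theorem 1).
- We prove that $2m+2$ cannot be lowered in general, and that no fixed regime length identifies more than this class (Theorem 2).
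- We determine the optimal dependence of the number of changes on their size and on the regime length (Theorem 3).
- We extend the positive result to Hölder densities. With logarithmically longer regimes, we also extend it to the contemporaneous graph of a Markov chain with positive transitions (Section 3.4).

## 2 Background and related work

### 2.1 Definitions

**Causal graphical models.** Let $V=\{1,\dots,d\}$ with $d\ge2$. Each variable $X_j$ takes values in a finite set with at least two elements. A distribution $P$ is Markov to a DAG $\mathcal G$ if $P(x)=\prod_jP(x_j\mid x_{\pi_j^{\mathcal G}})$, where $\pi_j^{\mathcal G}$ is the parent set of $j$. The factors are called mechanisms and may be arbitrary positive tables. We write $|\mathcal G|$ for the number of edges, and $s\ge1$ for a known bound on the in-degree. The choice $s=d-1$ imposes no restriction.

**Sequences of interventions.** We observe independent $X^1,\dots,X^T$ with $X^t\sim P_t$. Each $P_t$ is strictly positive and Markov to the true DAG $\mathcal G^*$. The sequence $(P_t)$ is unknown and fixed in advance.

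A time $t$ is a *change point* if $P_t\ne P_{t+1}$. Its *target* is the set of nodes whose mechanisms in $\mathcal G^*$ differ between $P_t$ and $P_{t+1}$. A *regime* is a maximal interval on which $P_t$ is constant. We write $\mathcal I^*$ for the family of targets that occur, and $\mathcal I^*_{\max}$ for its inclusion-maximal members. A nonempty set is *covered* if it lies inside some target.

**Interventional equivalence.** A set $I$ *cuts* an edge if it contains exactly one endpoint. Two DAGs are *$\mathcal I$-Markov equivalent* if they have the same skeleton, the same immoralities, and the same orientation of every edge cut by a member of $\mathcal I$. This is the graphical criterion of Yang et al. [20] for imperfect interventions with an observational reference. We write $\mathcal G^I$ for $\mathcal G$ with an extra node $\zeta$ and edges $\zeta\to i$ for $i\in I$.

### 2.2 Structure learning from changing distributions

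**Labelled environments.** The closest model to ours is that of Tian and Pearl [18], who consider a sequence of distributions linked by local mechanism changes. Unknown targets are also handled by DCDI [3], UT-IGSP [17], joint causal inference [11] and the mechanism shift score [13]. Their guarantees require each distribution to be known or estimated from a growing sample.

**Unlabelled sequences.** Sequential invariant prediction [14] seeks the parents of one response in a linear model. CD-NOD [8] uses time as a surrogate variable for smoothly changing mechanisms. Other methods estimate the regimes together with the graph [9, 21], or assume finitely many recurring regimes [1]. We use neither smoothness in time nor recurrence, and we do not estimate the regimes.

**Few observations per environment.** The causal de Finetti theorem [6] identifies a DAG from two observations per environment. It requires environment labels, and mechanisms drawn independently of one another from fixed priors. We have no labels and no prior, and rely on the sparsity of each change. Schur et al. [15] study many experiments with few repetitions, with the different aim of estimating effects.

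### 2.3 Estimation without segmentation

Müller and Stadtmüller [12] estimate the sum of squared jumps of a regression function without locating the jumps. Hao et al. [7] construct unbiased variance estimators under a minimal segment length. Our statistics carry this idea from quadratic functions of a mean to higher-degree functions of two neighbouring distributions.

Quartic measures of conditional dependence appear in Canonne et al. [4]. Our skeleton argument is the usual constraint-based one [16]. Our lower bounds use moment matching, in a form familiar from multi-reference alignment [2].

## 3 Causal discovery from a single sequence

We first present the score and its guarantee. We then show that the guarantee is sharp, treat weak interventions, and give two extensions. Complete proofs are in Appendix A.

### 3.1 A score for unknown change points

All conditioning sets below have size at most $s$. For $j\notin S$, let $a^{j,S}(P,Q)$ be the vector with coordinates

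$$a^{j,S}_{x}(P,Q):=P(x_j,x_S)\,Q(x_S)-Q(x_j,x_S)\,P(x_S),\qquad x=(x_j,x_S).$$

It is bilinear and antisymmetric in $(P,Q)$. For positive distributions, $D_{j,S}(P,Q):=\|a^{j,S}(P,Q)\|_2^2$ vanishes exactly when $P$ and $Q$ share the conditional of $X_j$ given $X_S$. Similarly, for distinct $i,j\notin S$,

$$C_{ijS}(P):=\sum_{x_i,x_j,x_S}\big(P(x_i,x_j,x_S)P(x_S)-P(x_i,x_S)P(x_j,x_S)\big)^2$$

vanishes exactly when $X_i$ and $X_j$ are independent given $X_S$.

A *probe* on a nonempty set $J\subseteq V$ is a choice $\sigma=(S_j)_{j\in J}$ of conditioning sets. Its *order* is $|J|$. The product $D_\sigma:=\prod_{j\in J}D_{j,S_j}$ is positive when all the conditionals in the probe change at once. Define the time averages

$$\bar C_{ijS}:=\frac1T\sum_{t=1}^TC_{ijS}(P_t),\qquad \bar D_\sigma:=\frac1T\sum_{t=1}^{T-1}D_\sigma(P_t,P_{t+1}).$$

A probe is *active for $I$* if every $j\in J$ is d-connected to $\zeta$ given $S_j$ in $\mathcal G^{*I}$. It is *active* if it is active for some $I\in\mathcal I^*$. Fix an integer $k\ge2$.

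**Assumption 1 (Faithfulness on average).** For some $\gamma\in(0,1]$:

1. $\bar C_{ijS}\ge\gamma$ whenever $i$ and $j$ are d-connected given $S$ in $\mathcal G^*$;
2. $\bar D_\sigma\ge\gamma$ for every active probe of order at most $k$.

These are averaged versions of the two faithfulness conditions in [3]. For example, suppose that each maximal target $I$ occurs at $\rho T$ change points at which $D_{j,S}\ge\kappa$ whenever $j$ is d-connected to $\zeta$ given $S$ in $\mathcal G^{*I}$, where $0<\kappa\le1$. Then part 2 holds with $\gamma=\rho\kappa^k$, even if all other changes are unfaithful. Note that $\gamma$ reflects the frequency of the changes as well as their strength, so it may decrease with $d$.

**Window statistics.** Suppose that change points are at least $2k$ apart. Identify an observation with its point mass, and list the maps $a^{j,S_j}$ of a probe as $a^1,\dots,a^{|J|}$. For $|J|\le k$, put

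$$W_t:=\prod_{r=1}^{|J|}\Big\langle a^r\big(X^{t-2r+2},X^{t+2r-1}\big),\ a^r\big(X^{t-2r+1},X^{t+2r}\big)\Big\rangle. \tag{1}$$

The pairs of observations are nested around the gap between $t$ and $t+1$. If $t$ is not a change point, the innermost pair has mean zero by antisymmetry, and so does $W_t$, whatever happens elsewhere in the window. If $t$ is a change point, each half of the window lies in a single regime. In both cases

$$\mathbb E\,W_t=D_\sigma(P_t,P_{t+1}).$$

The same device gives a statistic $U_t$ of seven consecutive observations with mean exactly $C_{ijS}(P_t)$; see (3). We set

$$\hat D_\sigma:=\frac1T\sum_{t=2k}^{T-2k}W_t,\qquad \hat C_{ijS}:=\frac1T\sum_{t=2k}^{T-2k}U_t.$$

**The score.** Fix a threshold $\lambda>0$. A DAG $\mathcal G$ of in-degree at most $s$ is *admissible* if $\hat C_{ij\pi_j^{\mathcal G}}\le\lambda$ whenever $i\neq j$ is neither a parent nor a descendant of $j$ in $\mathcal G$. Let $\hat{\mathcal K}(\mathcal G)$ be the collection of nonempty sets $J$, with $|J|\le k$, for which the probe $\sigma=(\pi_j^{\mathcal G})_{j\in J}$ has $\hat D_\sigma>\lambda$. Over admissible DAGs, we maximize

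$$\mathcal S(\mathcal G):=-|\mathcal G|-|\hat{\mathcal K}(\mathcal G)|. \tag{2}$$

Like the score of [3], this penalizes edges and changes. The second term counts sets of mechanisms that change together, since the targets of individual interventions are out of reach.

Call an edge of $\mathcal G^*$ *$k$-exposed* if its endpoints can be named $i$ and $j$ so that some covered set $J\ni i$ has $|J|<k$ and $J\cup\{j\}$ is not covered. For $\eta\in(0,1/2)$, write $\Lambda:=(s+1)\log d+\log(1/\eta)$.

**Theorem 1 (Identification from short regimes).** *Suppose that change points are at least $2k$ apart and that Assumption 1 holds. Let $\lambda=\gamma/2$ and $T\ge c_k\gamma^{-2}\Lambda$, where $c_k$ depends only on $k$. With probability at least $1-\eta$, a maximizer of (2) exists, and every maximizer $\hat{\mathcal G}$ has the following properties: it has the skeleton and immoralities of $\mathcal G^*$, it orients every $k$-exposed edge correctly, and $\hat{\mathcal K}(\hat{\mathcal G})$ consists of the covered sets of size at most $k$. In particular:*

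*(a) If all targets have at most $m$ nodes and $k=m+1$, then $\hat{\mathcal G}$ is $\mathcal I^*_{\max}$-Markov equivalent to $\mathcal G^*$, and the maximal members of $\hat{\mathcal K}(\hat{\mathcal G})$ form $\mathcal I^*_{\max}$.*

*(b) If no target contains two adjacent nodes, then $\hat{\mathcal G}$ is $\mathcal I^*$-Markov equivalent to $\mathcal G^*$, already for $k=2$.*

*For fixed $k$ and $s$, the skeleton, immoralities, exposed orientations and covered sets above can be computed in time $O(Td^{k(s+1)})$.*

*Proof idea.* A targeted node changes its conditional given any set. Every DAG must therefore pay for all covered sets, and $\mathcal G^*$ pays for no others. Reversing an exposed edge makes an untargeted node change along with $J$, which adds an uncovered set. $\square$

For example, suppose that mechanisms change one at a time and every node is targeted. Under Assumption 1, four observations per regime then identify $\mathcal G^*$ exactly.

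If Assumption 1 holds with a fixed but unknown $\gamma$ for all large $T$, the choice $\lambda=T^{-1/3}$ gives almost sure recovery. To see this, apply the theorem with margin $2\lambda$ and $\eta=T^{-2}$, and use the Borel–Cantelli lemma.

### 3.2 What short regimes cannot identify

Call an infinite sequence $(P_t)$ *regular for $(\mathcal G,\mathcal I)$* if it has graph $\mathcal G$ and target family $\mathcal I$, and if, for some $\gamma>0$, Assumption 1 holds with $k=d$ and $s=d-1$ for all large $T$.

Call $(\mathcal G,\mathcal I)$ and $(\mathcal G',\mathcal I')$ *indistinguishable at length $L$* if there are two random sequences of distributions such that:

- all their regimes have length exactly $L$;
- they are almost surely regular for $(\mathcal G,\mathcal I)$ and $(\mathcal G',\mathcal I')$, respectively;
- they induce the same law of $(X^t)_{t\ge1}$.

In that case no estimator can consistently tell the two pairs apart on all regular sequences, even if it is given the change points. Indeed, by dominated convergence such an estimator would also be consistent under both mixtures, which coincide.

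**Theorem 2 (Sharpness).**

*(a) For every $m\ge1$ and $L\le2m+1$, there are pairs $(\mathcal G,\mathcal I)$ and $(\mathcal G',\mathcal I')$ on $m+1$ binary variables that are indistinguishable at length $L$, with $\mathcal G\ne\mathcal G'$. In both pairs the maximal targets are all the sets of size $m$, so each graph is alone in its equivalence class.*

*(b) Let $\mathcal I$ and $\mathcal I'$ be nonempty families of nonempty sets with the same maximal members $\mathcal J$. Let $\mathcal G$ and $\mathcal G'$ be $\mathcal J$-Markov equivalent. Then $(\mathcal G,\mathcal I)$ and $(\mathcal G',\mathcal I')$ are indistinguishable at every length $L$.*

*Proof idea.* A regime of length $L$ reveals only moments of degree at most $L$ of its random distribution. On two variables, the causal and anticausal mechanisms give two orthogonal decompositions of the same space of perturbations. Symmetric single-mechanism perturbations can have identity covariance in either one, so they first differ at degree four. A parity construction delays this by two degrees for each further target. For (b), a slight reweighting of the changes with a maximal target imitates the moments of changes with smaller targets. $\square$

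Together, Theorems 1 and 2 characterize what is identifiable. For targets of size at most $m$ and any fixed $L\ge2m+2$, it is exactly $\mathcal I^*_{\max}$ and the $\mathcal I^*_{\max}$-Markov equivalence class.

This differs from the infinite-data setting of [3], where every target counts. On two dependent variables, the family $\{\{1\},\{2\}\}$ reveals the direction at length four. The larger family $\{\{1\},\{2\},\{1,2\}\}$ need not reveal it at any fixed length.

### 3.3 Weak interventions

We now ask how many changes are needed when each is too small to notice. Let $\mathcal C(N,L,\delta,\gamma)$ be the class of sequences with the following properties:

- there are $N\ge1$ change points, and all regimes have length in $[L,2L]$;
- all targets have at most $m$ nodes, and $\|P_t-P_{t+1}\|_1\le\delta$ for all $t$;
- part 1 of Assumption 1 holds;
- $\sum_tD_\sigma(P_t,P_{t+1})\ge\gamma N\delta^{2|J|}$ for every active probe of order $|J|\le m+1$.

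Each term in the last sum is $O(\delta^{2|J|})$, so $\gamma\in(0,1]$ is now a normalized margin.

**Theorem 3 (Optimal number of weak interventions).** *Let $L\ge2m+2$ and $L\delta^2\le1$.*

*(a) There is an estimator, which knows the class parameters but not the change points, that attains the conclusion of Theorem 1(a) with probability at least $1-\eta$ on $\mathcal C(N,L,\delta,\gamma)$ whenever*

$$N\ge c_m\,\gamma^{-2}\Lambda^{2m+3}\,(L\delta^2)^{-(2m+2)}.$$

*(b) There are $\gamma_0>0$ and $N_0$, depending only on $m$, such that the following holds for $m+1$ binary variables, $s=m$ and $\gamma\le\gamma_0$. If*

$$N_0\le N\le\tfrac1{50}(L\delta^2)^{-(2m+2)},$$

*then every estimator, even one given the change points, misses the $\mathcal I^*_{\max}$-Markov equivalence class with probability at least $1/3$ on some member of $\mathcal C(N,L,\delta,\gamma)$.*

*Proof idea.* For (a), replace the observations in (1) by empirical distributions of blocks whose length is proportional to $L$. The sum remains exactly unbiased, although blocks may straddle change points. For (b), use the construction of Theorem 2(a) and bound the contribution of its unmatched moments. $\square$

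If the likelihood ratio of two distributions is within $\delta$ of one, their $L$-fold products are within $\sqrt{L\delta^2/2}$ in total variation. Part (a) thus recovers the class even when a single regime can hardly be told from its neighbour.

### 3.4 Continuous variables and lagged effects

For densities, define $C_{ijS}$ and $D_{j,S}$ with integrals in place of sums.

**Proposition 4 (Continuous variables).** *Let each $P_t$ have a positive density on $[0,1]^d$. Suppose that its marginals on at most $s+2$ variables are bounded by $M$ and are $\beta$-Hölder with constant $M$, where $0<\beta\le1$. Suppose that change points are at least $2k$ apart and that Assumption 1 holds. Then a binned version of (2) identifies the features listed in Theorem 1, with probability at least $1-\eta$, once*

$$T\ge c\,\gamma^{-2-2k(3s+1)/\beta}\Lambda,\qquad c=c(k,s,\beta,M).$$

Next, let $(X^t)$ be a finite-state Markov chain in which $X^t$ has law $K_t(\cdot\mid X^{t-1})$ given the past. Assume that each $K_t(\cdot\mid y)$ is Markov to the *contemporaneous graph* $\mathcal G^*$. Change points are the times with $K_t\ne K_{t+1}$, and a node is targeted if its mechanism changes for some $y$. Define $\bar C$ and $\bar D$ from the distributions $K_t(\cdot\mid y)$, summing over $y$.

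**Proposition 5 (Lagged effects).** *Suppose that all transition probabilities are at least $\alpha>0$ and that Assumption 1 holds. There is $c=c(\alpha,k)$ such that, if change points are at least $c\log(2/\gamma)$ apart, a thinned version of (2) identifies the features listed in Theorem 1 for the contemporaneous graph. Its failure probability is at most $c\log(2/\gamma)/(\gamma^2T)$.*

We do not claim that the logarithm is necessary, and the proposition does not recover lagged edges.

## 4 Conclusion

Under averaged faithfulness, non-stationarities can serve as unknown interventions without being detected. With independent observations and at most $m$ simultaneous targets, the worst-case regime length needed is exactly $2m+2$. The cost of short regimes is that only maximal targets are informative.

Our score is combinatorial, and we have not studied a continuous relaxation or run experiments. Two further questions remain: what exactly is identifiable on a given graph below length $2m+2$, and what happens when changes may react to past observations.

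## Broader impact

These results concern systems that change frequently and cannot be manipulated. They assume an acyclic graph, no hidden confounders, averaged faithfulness, and a minimal spacing between changes. Theorem 3 also shows that very weak changes can require a very long record, whatever method is used.

# Appendix

## A Theory

### A.1 Preliminaries

We use three standard facts.

**(F1)** Let $u-v-w$ be a path in a DAG with $u,w$ non-adjacent, and let $S$ d-separate $u$ from $w$. Then $v$ is a collider on this path if and only if $v\notin S$. Otherwise the path would be open.

**(F2)** DAGs with the same skeleton and immoralities have the same d-separations and the same Markov distributions [19].

**(F3)** For any DAG and finite state spaces of size at least two, Lebesgue-almost every choice of conditional probability tables gives a faithful distribution [10].

Let $P$ be positive and Markov to $\mathcal G$. Write $\mathcal M_I(\mathcal G,P)$ for the set of positive $Q$ that are Markov to $\mathcal G$ and share the mechanisms of $P$ outside $I$. Write $\nu_I(\mathcal G,P)$ for the law of $Q$ when the tables of the nodes in $I$ are redrawn uniformly.

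Let a fair coin $\zeta$ choose between $P$ and $Q$. Then $Q\in\mathcal M_I(\mathcal G,P)$ exactly when the law of $(\zeta,X)$ is positive and Markov to $\mathcal G^I$. If $\mathcal G$ and $\mathcal G'$ are $\{I\}$-Markov equivalent, then $\mathcal G^I$ and $\mathcal G'^I$ share their skeleton and immoralities. By (F2), the two graphs then have the same probes active for $I$, and $\mathcal M_I(\mathcal G,P)=\mathcal M_I(\mathcal G',P)$.

Note also that a probe active for $I$ is active for every superset of $I$.

**Lemma 6 (Generic baselines).** *Almost every $P$ Markov to $\mathcal G$ has the following properties.*

1. *$C_{ijS}(P)>0$ whenever $i$ and $j$ are d-connected given $S$.*
2. *For every $I$ and $\nu_I(\mathcal G,P)$-almost every $Q$, we have $D_{j,S}(P,Q)>0$ whenever $j$ is d-connected to $\zeta$ given $S$ in $\mathcal G^I$.*

*One can choose $P$ with these properties for two Markov equivalent DAGs at once.*

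*Proof.* Part 1 is (F3). For part 2, apply (F3) to $\mathcal G^I$ with binary $\zeta$. Dependence of $X_j$ and $\zeta$ given $X_S$ means precisely that $D_{j,S}(P,Q)>0$, so Fubini's theorem gives the claim. The tables of two Markov equivalent DAGs are related by a diffeomorphism, which preserves null sets. $\blacksquare$

### A.2 Proof of Theorem 1

We first define $U_t$. Fix $(i,j,S)$. For $x=(x_i,x_j,x_S)$, let

$$b_x(z,z'):=\mathbf 1\{z_S=z'_S=x_S,\ z_i=x_i\}\big(\mathbf 1\{z_j=x_j\}-\mathbf 1\{z'_j=x_j\}\big),$$

and let $h(z^1,z^2,z^3,z^4):=\sum_xb_x(z^1,z^2)\,b_x(z^3,z^4)$. On four independent draws from $P$, the function $h$ has mean $C_{ijS}(P)$. For $r\in\{1,2,3\}$, put

$$\begin{aligned}\Delta_r(u):={}&h(X^{u-r},\dots,X^{u-1},\ X^{u+1},\ X^{u+2},\dots,X^{u+4-r})\\&-h(X^{u-r},\dots,X^{u-1},\ X^{u},\ X^{u+2},\dots,X^{u+4-r}),\end{aligned}$$

where the last group of arguments is empty for $r=3$. Finally, let

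$$U_t:=h(X^t,X^{t+1},X^{t+2},X^{t+3})-\sum_{n=1}^3\sum_{r=n}^3\Delta_r(t+n-1). \tag{3}$$

**Lemma 7 (Exact window means).** *Suppose that the observations are independent and change points are at least $2k$ apart. For $2k\le t\le T-2k$ and probes of order at most $k$,*

$$\mathbb E\,W_t=D_\sigma(P_t,P_{t+1}),\qquad\mathbb E\,U_t=C_{ijS}(P_t).$$

*Both statistics depend only on $X^{t-2k+1},\dots,X^{t+2k}$ and are bounded in absolute value by $B:=\max(26,2^k)$.*

*Proof.* The statistic $W_t$ is multilinear in the point masses of $4|J|$ distinct observations. Its mean is therefore obtained by replacing each $X^u$ with $P_u$. If $P_t=P_{t+1}$, then $a^1(P_t,P_{t+1})=0$, and both sides of the identity vanish. Otherwise, the spacing gives $P_u=P_t$ for $t-2k<u\le t$ and $P_u=P_{t+1}$ for $t<u\le t+2k$. The $r$th factor then becomes $\|a^r(P_t,P_{t+1})\|_2^2$.

Now consider $U_t$. If $u$ is not a change point, the two terms of $\Delta_r(u)$ have the same law, so $\mathbb E\Delta_r(u)=0$. Suppose that $u$ is a change point from $P$ to $Q$. Let $h_r$ be the mean of $h$ when its first $r$ arguments are drawn from $P$ and the others from $Q$. Since the spacing is at least four, $\mathbb E\Delta_r(u)=h_r-h_{r+1}$.

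At most one of $t,t+1,t+2$ is a change point. If none is, the first term of (3) has mean $C_{ijS}(P_t)$ and the corrections have mean zero. If $t+n-1$ is a change point, then

$$\mathbb E\,U_t=h_n-\sum_{r=n}^3(h_r-h_{r+1})=h_4=C_{ijS}(P_t).$$

At point masses, the vectors $a^{j,S}$ and $b$ have at most two nonzero coordinates, each equal to $\pm1$. Hence $|W_t|\le2^k$, $|h|\le2$, and $|U_t|\le2+6\cdot4=26$. Lastly, $U_t$ uses only $X^{t-3},\dots,X^{t+3}$. $\blacksquare$

**Lemma 8 (Concentration).** *Under the hypotheses of Lemma 7, let $0<\varepsilon\le1$ and $T\ge c_k'\varepsilon^{-2}\Lambda$. With probability at least $1-\eta$, every $\hat C_{ijS}$ is within $\varepsilon$ of $\bar C_{ijS}$, and every $\hat D_\sigma$ of order at most $k$ is within $\varepsilon$ of $\bar D_\sigma$.*

*Proof.* By Lemma 7, the only bias comes from the omitted end terms. It is at most $4kB/T\le\varepsilon/2$.

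Terms whose indices agree modulo $4k$ are independent. Let $Z$ be the centred sum of all terms. Hölder's inequality across the $4k$ classes, and Hoeffding's lemma within each, give $\mathbb Ee^{\theta Z}\le e^{2k\theta^2B^2T}$. Thus

$$\Pr(|Z|>\varepsilon T/2)\le2\exp\big(-\varepsilon^2T/(32kB^2)\big).$$

There are at most $2d^{k(s+1)}$ statistics, and a union bound finishes the proof. $\blacksquare$

The score uses the data only through a labelling of triples and probes as *large* (above the threshold) or *small*. The next lemma isolates what we need from this labelling.

**Lemma 9 (From labels to graphs).** *Suppose that every triple or probe with time average zero is small, and that every d-connected triple and every active probe of order at most $k$ is large. Then all the structural conclusions of Theorem 1 hold.*

*Proof.* Let $\mathcal K^*$ be the collection of covered sets of size at most $k$.

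*Step 1: a bound for every DAG.* If $J\subseteq I\in\mathcal I^*$, every node of $J$ is adjacent to $\zeta$ in $\mathcal G^{*I}$. Every probe on $J$ is then active. Hence $\hat{\mathcal K}(\mathcal G)\supseteq\mathcal K^*$ for every $\mathcal G$ of in-degree at most $s$.

Let $\mathcal G$ be admissible, and let $i,j$ be non-adjacent in $\mathcal G$. Name them so that $i$ is not a descendant of $j$. The triple $(i,j,\pi_j^{\mathcal G})$ is small, so $\pi_j^{\mathcal G}$ d-separates $i$ and $j$ in $\mathcal G^*$. The skeleton of $\mathcal G$ therefore contains that of $\mathcal G^*$.

*Step 2: the true DAG attains the bound.* The graph $\mathcal G^*$ is admissible because each $P_t$ is Markov to it. If $J$ is not covered, then at every change point some node of $J$ keeps its mechanism. The probe $(\pi_j^{\mathcal G^*})_{j\in J}$ then has time average zero, so $\hat{\mathcal K}(\mathcal G^*)=\mathcal K^*$. Consequently, every maximizer $\hat{\mathcal G}$ has the true skeleton and satisfies $\hat{\mathcal K}(\hat{\mathcal G})=\mathcal K^*$.

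*Step 3: immoralities.* For non-adjacent $i,j$ named as in Step 1, the set $\pi_j^{\hat{\mathcal G}}$ separates them in both graphs. By (F1), a common neighbour is a collider between them in one graph exactly when it is in the other.

*Step 4: exposed edges.* Let $i-j$ be exposed by $J\ni i$, and choose $I\in\mathcal I^*$ containing $J$. Then $j\notin I$. Consider any small probe on $J\cup\{j\}$. It is not active for $I$, although all nodes of $J$ are adjacent to $\zeta$. Its set $S_j$ must therefore d-separate $j$ from $\zeta$ in $\mathcal G^{*I}$. Applying (F1) to $\zeta\to i-j$ gives

$$i\to j\text{ in }\mathcal G^*\iff i\in S_j. \tag{4}$$

Since $J\cup\{j\}\notin\hat{\mathcal K}(\hat{\mathcal G})$, the parent sets of $\hat{\mathcal G}$ form such a probe. So $\hat{\mathcal G}$ orients the edge correctly.

*Step 5: the two special cases.* In (a), an edge cut by a maximal target $I$ is exposed by $J=I$. All covered sets have size at most $m$, so the maximal members of $\mathcal K^*$ form $\mathcal I^*_{\max}$. In (b), an edge with a targeted endpoint $i$ is exposed by $J=\{i\}$. $\blacksquare$

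*Proof of Theorem 1.* Apply Lemma 8 with $\varepsilon=\gamma/4$. By Assumption 1, thresholding at $\gamma/2$ meets the hypotheses of Lemma 9.

No search over DAGs is needed to compute the identified features. Two nodes are adjacent exactly when all their triples are large, and (F1) reads the immoralities from any small triple. A set is covered exactly when all probes on it are large. Equation (4) orients the exposed edges. For fixed $k$ and $s$, each of the $O(d^{k(s+1)})$ statistics costs $O(T)$ operations. $\blacksquare$

### A.3 Proof of Theorem 2

Both parts use *alternating sequences*. Their regimes have length $L$ and distributions $P,Q_1,P,Q_2,\dots$, where the $Q_r$ are independent copies of a random $Q\ne P$. The law of the data depends only on $P$ and $\mathbb E[Q^{\otimes L}]$.

Almost surely, the targets that occur are those of positive probability. Moreover, $\liminf\bar C_{ijS}\ge C_{ijS}(P)/2$, and $\bar D_\sigma\to\mathbb E D_\sigma(P,Q)/L$ by the strong law of large numbers. The sequence is therefore almost surely regular if $P$ is as in Lemma 6 and $\mathbb ED_\sigma(P,Q)>0$ for every active probe.

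For part (a), let $d=m+1$ and let all variables be binary. Let $\mathcal G$ be the complete DAG with order $1,2,3,\dots,d$, and let $\mathcal G'$ be the complete DAG with order $2,1,3,\dots,d$. Choose $P$ as in Lemma 6 for both.

**Lemma 10 (Matching perturbations).** *There are random functions $g,g':\{0,1\}^d\to[-1,1]$, each centred under $P$ and with law symmetric about zero, that satisfy the following for every $0<\delta\le1/2$.*

1. *Relative to $\mathcal G$, the change from $P$ to $Q=P(1+\delta g)$ almost surely has a nonempty target of size at most $m$. The target does not depend on $\delta$, and each set of size $m$ occurs with positive probability.*
2. *For each probe active in $\mathcal G$ for a set of size $m$, the bounded random variable $\delta^{-2|J|}D_\sigma(P,Q)$ does not depend on $\delta$ and has positive mean.*
3. *Parts 1 and 2 also hold for $g'$ and $\mathcal G'$.*
4. *$g$ and $g'$ have the same moments of total degree at most $2m+1$.*

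*Proof.* Work in $L^2(P)$. Let $H_j$ be the space of functions of $x_1,\dots,x_j$ with conditional mean zero given $x_1,\dots,x_{j-1}$. These spaces are orthogonal and span the centred functions. Every positive $Q$ can thus be written as $P(1+\sum_jf_j)$ with $f_j\in H_j$, and then

$$Q(x_1,\dots,x_j)=P(x_1,\dots,x_j)\,(1+f_1+\dots+f_j).$$

Mechanism $j$ is therefore unchanged exactly when $f_j=0$. With $H_I:=\bigoplus_{j\in I}H_j$, this gives

$$\mathcal M_I(\mathcal G,P)=\{P(1+f):f\in H_I,\ f>-1\}. \tag{5}$$

Define $H_j'$ in the same way for the order of $\mathcal G'$. Then $H'_j=H_j$ for $j\ge3$, and $H_1\oplus H_2=H_2'\oplus H_1'=:H$.

*The first two variables.* For a subspace $F$, let $\beta_F$ be the uniform law on the centred ball of $F$ whose covariance is the identity on $F$. Put

$$\mu:=\tfrac12(\beta_{H_1}+\beta_{H_2}),\qquad\mu':=\tfrac12(\beta_{H_1'}+\beta_{H_2'}).$$

Both laws are symmetric and have covariance $\frac12\mathrm{Id}_H$. Their moments thus agree up to degree three.

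*The other variables.* Let $R=\{3,\dots,d\}$, which has $m-1$ elements. Draw a uniform subset $A\subseteq R$. Independently draw $v_j\sim\beta_{H_j}$ for $j\in A$, and set $v_j=0$ for $j\in R\setminus A$. Draw $u\sim\mu$ if $|R\setminus A|$ is even, and $u\sim\mu'$ otherwise. Set

$$g=u+\sum_{j\in R}v_j.$$

Define $g'$ by exchanging $\mu$ and $\mu'$.

If $m\ge2$, mix both laws, with weight $1/2$, with one common law: choose $j\in R$ uniformly and draw from $\beta_{H_{V\setminus\{j\}}}$. Finally, divide $g$ and $g'$ by a common constant so that they are bounded by one.

*Part 1.* If $A=R$, the target is $\{1\}\cup R$ or $\{2\}\cup R$. If $A\ne R$, it is contained in $\{1,2\}\cup A$, which has at most $m$ elements. The common component gives the targets $V\setminus\{j\}$ for $j\in R$. In particular, for every $I$ of size $m$, the law of $g$ has a component with a density on $H_I$.

*Part 2.* By bilinearity and antisymmetry, $a^{j,S}(P,Q)=\delta\,a^{j,S}(P,Pg)$. This gives the scaling in $\delta$. Suppose that $\sigma$ is active for $I$, where $|I|=m$. By (5) and Lemma 6, each linear map $f\mapsto a^{j,S_j}(P,Pf)$ is nonzero on $H_I$. A component with a density on $H_I$ almost surely avoids all their kernels, so the mean is positive.

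*Part 3* follows by symmetry.

*Part 4.* The common component cancels. Summing over $A$, the difference between the two laws of $(u,(v_j)_{j\in R})$ is a multiple of

$$(\mu-\mu')\otimes\bigotimes_{j\in R}(\beta_{H_j}-\epsilon_0),$$

where $\epsilon_0$ is the point mass at zero. A monomial integrates to zero against this signed measure unless it has degree at least four in $u$ and at least two in each $v_j$. Such a monomial has total degree at least $4+2(m-1)=2m+2$. $\blacksquare$

*Proof of Theorem 2(a).* Use the alternating sequences with $Q=P(1+g/2)$ and $Q'=P(1+g'/2)$. By parts 1–3 of Lemma 10, they are almost surely regular and have the stated maximal targets. These targets cut every edge. The entries of $Q^{\otimes L}$ are polynomials of degree at most $L$ in $g$. By part 4, the two laws of the data coincide when $L\le2m+1$. $\blacksquare$

*Proof of Theorem 2(b).* Choose $P$ as in Lemma 6. Fix $I\in\mathcal J$, and write $\mathcal M=\mathcal M_I(\mathcal G,P)=\mathcal M_I(\mathcal G',P)$ and $\nu=\nu_I(\mathcal G,P)$.

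Let $\rho$ be the average of $\nu_J(\mathcal G,P)$ over $J\in\mathcal I$ with $J\subseteq I$. Let $\rho'$ be the average of $\nu_J(\mathcal G',P)$ over $J\in\mathcal I'$ with $J\subseteq I$. Both are probability measures on $\mathcal M$.

Let $\mathcal F$ be the finite-dimensional space of functions on $\mathcal M$ given by polynomials in $Q$ of degree at most $L$. The tables of $I$ parametrize $\mathcal M$ polynomially, so a member of $\mathcal F$ that vanishes $\nu$-almost everywhere vanishes on all of $\mathcal M$. The $L^2(\nu)$ form is thus an inner product on $\mathcal F$. Hence there are $f,f'\in\mathcal F$ with

$$\int\varphi f\,d\nu=\int\varphi\,d\rho,\qquad\int\varphi f'\,d\nu=\int\varphi\,d\rho'\qquad\text{for all }\varphi\in\mathcal F.$$

The functions $f$ and $f'$ are bounded. For small $\varepsilon>0$, the measures

$$\tilde\nu_I:=(1-\varepsilon f)\nu+\varepsilon\rho,\qquad\tilde\nu_I':=(1-\varepsilon f')\nu+\varepsilon\rho'$$

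are therefore at least $\nu/2$. They have the same moments as $\nu$ up to degree $L$, including total mass one.

Draw $Q$ from the average of the $\tilde\nu_I$ over $I\in\mathcal J$, and $Q'$ from the average of the $\tilde\nu_I'$. The two alternating sequences give the same law of the data.

By Lemma 6, a draw from $\nu$ almost surely has target exactly $I$ in both graphs. The measures $\rho$ and $\rho'$ supply the remaining members of $\mathcal I$ and $\mathcal I'$, and no other targets. Finally, an active probe in either model is active for some $I\in\mathcal J$. Its mean is positive by Lemma 6, because $\tilde\nu_I,\tilde\nu_I'\ge\nu/2$. Both sequences are therefore almost surely regular. $\blacksquare$

### A.4 Proof of Theorem 3

**Part (a).** Let $k=m+1$, $\ell=2k$ and $b=\lfloor(L+1)/(\ell+1)\rfloor$. Then

$$b\ge1,\qquad b\ge \frac{L}{2\ell+2},\qquad(\ell+1)b-1\le L.$$

Cut the data into consecutive blocks of length $b$, discarding a final incomplete block. Let $\hat P_n$ be the empirical distribution of block $n$. Define $Z_n$ by (1) with $t=n$ and with each $X^u$ replaced by $\hat P_u$. Let $Z$ be the sum of the $Z_n$ over all $n$ for which blocks $n-\ell+1,\dots,n+\ell$ exist. Below, $c$ denotes constants that depend only on $m$.

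*The mean.* By multilinearity, $\mathbb EZ_n$ is obtained by replacing each block with its mean. It vanishes if blocks $n$ and $n+1$ lie in one regime.

Consider a change point $t=nb+r$ from $P$ to $Q$, where $0\le r<b$. Block $n+1$ has mean $\frac rbP+(1-\frac rb)Q$. Blocks $n-\ell+1,\dots,n$ lie in the regime of $P$, because $\ell b+r\le L$. Blocks $n+2,\dots,n+\ell$ lie in the regime of $Q$. If $r>0$, so does block $n+\ell+1$, because $\ell b+b-r\le L$.

By antisymmetry of the innermost factor, $\mathbb EZ_n=(1-\frac rb)D_\sigma(P,Q)$. If $r>0$, we also have $\mathbb EZ_{n+1}=\frac rbD_\sigma(P,Q)$. Summing over the change points gives

$$\mathbb EZ=\sum_tD_\sigma(P_t,P_{t+1}).$$

*The fluctuations.* For probability distributions $R$ and $R'$, the identity $a(R,R')=a(R,R'-R)$ gives

$$\|a^{j,S}(R,R')\|_2\le\|(R'-R)_S\|_2+\|(R'-R)_{S\cup\{j\}}\|_2,$$

where subscripts denote marginals.

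The $\ell_2$ distance from an empirical marginal of a block to its mean has expectation at most $b^{-1/2}$. One observation changes this distance by at most $\sqrt2/b$. By the bounded differences inequality [5], its $L^q$ norm is at most $c\sqrt{q/b}$ for $q\ge2$.

A window spans $2\ell b\le2L$ observations and hence contains at most two change points. The means of its blocks thus differ by at most $2\delta\le2/\sqrt L$ in $\ell_1$. Each vector in $Z_n$ therefore has a Euclidean length whose $L^q$ norm is at most $c\sqrt{q/L}$. These $2|J|$ vectors are independent, so the Cauchy–Schwarz inequality gives $\|Z_n\|_{L^q}\le c(q/L)^{|J|}$.

There are at most $cN$ blocks, and the $Z_n$ within a residue class modulo $2\ell$ are independent. We use the Marcinkiewicz–Zygmund inequality [5] in the form $\|\sum Y_n\|_{L^q}\le c\sqrt q\,(\sum\|Y_n\|_{L^q}^2)^{1/2}$, valid for independent centred $Y_n$. It yields

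$$\|Z-\mathbb EZ\|_{L^q}\le c\sqrt{qN}\,(q/L)^{|J|}.$$

Take $q=\log(2d^{k(s+1)}/\eta)$, so that $2\le q\le c\Lambda$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$ every probe deviates by at most $e$ times this bound. That deviation is below $\gamma N\delta^{2|J|}/2$ once

$$N\ge c\,\gamma^{-2}q^{2|J|+1}(L\delta^2)^{-2|J|}.$$

The hypothesis implies this for all $|J|\le m+1$.

Label a probe large if $Z>\gamma N\delta^{2|J|}/2$. Label triples as in Theorem 1; since $T\ge N$, Lemma 8 applies with $\varepsilon=\gamma/4$ and failure probability $\eta/2$. Lemma 9 completes the proof. $\blacksquare$

**Part (b).** Note that $\delta\le L^{-1/2}\le1/2$. Use the alternating sequences with $Q=P(1+\delta g)$ and $Q'=P(1+\delta g')$ from Lemma 10, stopped after $N+1$ regimes. Every change has $\ell_1$ size at most $\delta$, and $P$ occupies at least half of the time.

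The variables $\delta^{-2|J|}D_\sigma(P,Q)$ depend on neither $\delta$ nor $L$. By the law of large numbers, there are thus $\gamma_0$ and $N_0$, depending only on $m$, with the following property. For $N\ge N_0$, each random sequence, with probability at least $0.9$, lies in $\mathcal C(N,L,\delta,\gamma_0)$ and uses every target of size $m$.

The likelihood ratio of one perturbed regime with respect to $P^{\otimes L}$ is

$$R(z)=\mathbb E\prod_{i=1}^L\big(1+\delta g(z_i)\big),$$

and $R'$ is defined likewise. By Lemma 10(4),

$$R(z)-R'(z)=\sum_{\substack{A\subseteq\{1,\dots,L\}\\|A|\ge2m+2}}\delta^{|A|}\Big(\mathbb E\prod_{i\in A}g(z_i)-\mathbb E\prod_{i\in A}g'(z_i)\Big).$$

The summands are orthogonal in $L^2(P^{\otimes L})$, because $g$ and $g'$ are centred under $P$. Since $L\delta^2\le1$ and $2m+2\ge4$,

$$\|R-R'\|^2_{L^2(P^{\otimes L})}\le4\sum_{n\ge2m+2}\frac{(L\delta^2)^n}{n!}\le\tfrac14(L\delta^2)^{2m+2}.$$

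We have $\mathbb Eg'(z_i)=0$ by symmetry, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Jensen's inequality then gives $R'\ge e^{-L\delta^2}\ge1/e$. The $\chi^2$ divergence between the two laws of a perturbed regime, and hence their Kullback–Leibler divergence, is thus at most $(L\delta^2)^{2m+2}$.

The regimes are independent, so the divergence between the two full laws is at most $N(L\delta^2)^{2m+2}\le1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Under one of the two mixtures, any estimator therefore misses the generating graph with probability at least $0.45$. Removing the exceptional event of probability $0.1$ leaves a sequence in the class on which it errs with probability at least $0.35>1/3$. For that sequence, the generating graph is alone in its equivalence class. $\blacksquare$

### A.5 Proofs of the extensions

*Proof of Proposition 4.* Bin each variable into $n$ equal intervals. Binning creates no new change points, so Lemmas 7 and 8 apply to the binned sequence.

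Multiply the discrete $D_{j,S}$ by $n^{3|S|+1}$ and the discrete $C_{ijS}$ by $n^{3|S|+2}$, and rescale the estimators accordingly. The rescaled quantities are the integral versions evaluated at the histogram densities. The relevant marginal histograms are bounded by $M$ and are uniformly within $cn^{-\beta}$ of the true marginals. The rescaled time averages are therefore within $cn^{-\beta}$ of $\bar C$ and $\bar D$. Choose $n$ of order $\gamma^{-1/\beta}$ so that this error is at most $\gamma/8$.

The total scaling factor of any statistic is at most $n^{k(3s+1)}$. Apply Lemma 8 with $\varepsilon=\gamma n^{-k(3s+1)}/8$. All rescaled estimates are then within $\gamma/4$ of their targets, and Lemma 9 applies with threshold $\gamma/2$. $\blacksquare$

*Proof of Proposition 5.* Choose an integer $\tau\ge2$, of order $\log(2/\gamma)$, such that

$$8kB(1-\alpha)^{\tau-1}\le\alpha^{4k}\gamma/8.$$

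Suppose that change points are at least $2k\tau$ apart. For each $t$ whose window fits in the data, consider the $4k$ pairs

$$(Y_n,Z_n):=(X^{t+n\tau-1},X^{t+n\tau}),\qquad-2k<n\le2k.$$

Let $V_t$ be the statistic $W_0$ (or $U_0$) of the sequence $(Z_n)$, multiplied by the indicator that all the $Y_n$ are equal.

First replace the joint law of the pairs by the product of their marginals. Given that all $Y_n=y$, the $Z_n$ are then independent with laws $K_{t+n\tau}(\cdot\mid y)$, and the change points of these laws are at least $2k$ apart. By Lemma 7, the mean of $V_t$ under the product law is

$$\sum_yw_{t,y}\,D_\sigma\big(K_t(\cdot\mid y),K_{t+\tau}(\cdot\mid y)\big)\quad\text{or}\quad\sum_yw_{t,y}\,C_{ijS}\big(K_t(\cdot\mid y)\big),$$

where $w_{t,y}=\prod_n\Pr(Y_n=y)\in[\alpha^{4k},1]$.

The kernels $K_t$ and $K_{t+\tau}$ are either equal or lie on the two sides of one change point. Every change point away from the ends arises in this way. The time average of these means is therefore zero when $\bar D_\sigma$ (or $\bar C_{ijS}$) is zero. It is at least $\alpha^{4k}\gamma-O(\tau/T)$ when that quantity is at least $\gamma$.

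Each transition contracts total variation by a factor of at most $1-\alpha$. The true joint law of the pairs is thus within $4k(1-\alpha)^{\tau-1}$ of the product law, which moves each mean by at most $\alpha^{4k}\gamma/8$. The same contraction makes the covariances of the $V_t$ decay geometrically beyond lag $4k\tau$. Hence $\operatorname{Var}(T^{-1}\sum_tV_t)\le c\tau/T$.

Since $2^d\le1/\alpha$, the number of statistics is bounded in terms of $\alpha$ and $k$. Threshold each time average at $\alpha^{4k}\gamma/2$. By Chebyshev's inequality, the hypotheses of Lemma 9 fail with probability at most $c\tau/(\gamma^2T)$. Here $c$ is taken large enough that the end terms are below $\alpha^{4k}\gamma/8$ whenever this bound is less than one. $\blacksquare$
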